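# Discounting Caps Orbit-Level Power-Seeking Between Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-seeking theorems compare two actions by permuting a reward function and counting the permutations which favor each. Under average reward, an action which keeps $n$ terminal states available beats an action which ends in one other terminal state by a ratio of $n$ on every orbit [Turner and Tadepalli, 2022]. We determine how large this ratio can be for $\gamma$-discounted optimal policies in finite Markov decision processes with state-based rewards. Suppose the two actions have different transition distributions, and the favored action has at most $m$ possible next states. Then the best possible ratio is $(1+o(1))\log_{1/\gamma}m$ as $m\to\infty$, uniformly for $\gamma$ bounded away from $0$. If the favored action is deterministic, the ratio is below $4/(1-\gamma)$, and this order is attained. The upper bounds hold however many options the action keeps open. They also limit the retargetability of learners which converge to the optimal choice between the two actions. Our results concern guarantees over all reward orbits, and do not show that any particular agent is safe.

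## 1 Introduction

Omohundro [2008] and Bostrom [2014] warn that agents with very different goals may all find it useful to survive and to gain power. Turner et al. [2021] formalize this claim in Markov decision processes (MDPs). Given suitable symmetries, keeping options open is optimal for at least as many permutations of a reward function as giving them up.

Turner and Tadepalli [2022] strengthen "at least as many" to "at least $n$ times as many." For average-optimal policies, they show that 500 times as many terminal options yield a ratio of 500, and they suggest that immediate death may be optimal for only one reward function in a million. However, reinforcement learning usually discounts the future. How large a ratio could any theorem guarantee at a discount rate $\gamma<1$?

We answer this question for a choice between two inequivalent actions, in finite MDPs with state-based rewards. The best possible ratio is asymptotically

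$$\frac{\ln m}{\ln(1/\gamma)},$$

where $m\to\infty$ is the number of states to which the favored action can *immediately* lead. We prove an upper bound for every environment, and we construct environments which match it, including the leading constant. At $\gamma=0.99$, no deterministic action achieves a ratio of 400. A ratio of one million requires an action with more than $10^{4000}$ possible next states. Under average reward, about a million states suffice.

Section 2 gives the intuition, and Section 3 states the bound and the construction. Section 4 compares one action against several. Section 5 derives consequences for retargetability and for a conjecture of Turner and Tadepalli about finite-time tendencies.

## 2 Orbit-level tendencies when the first step counts

Consider the following *door environment*. At the start state, `left` leads to a terminal state $x$. The action `right` leads to a door $y$, from which the agent chooses among $n\ge2$ further terminal states. An average-reward maximizer ignores the door, and so `right` beats `left` by a ratio of $n$.

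A discounted agent cares about the door. Consider the reward function which assigns $-1$ to one *hazard* state and $0$ elsewhere. Table 1 lists its permutations.

| Location of the hazard | Strictly better action |
|---|---|
| $x$ | `right` |
| $y$ | `left` |
| any other state | neither |

*Table 1: For every $n\ge 2$ and $\gamma\in(0,1)$, this orbit favors each action once.*

We might try to restore a large ratio in two ways.

**Lengthening the left branch.** Suppose `left` forces the agent through many states. A lone hazard is then much more likely to lie on the left than at the door. But the agent effectively looks only $H:=1/(1-\gamma)$ steps ahead. If one state in $2H$ is a hazard, the left branch often costs less than a single hazard, and the door is hazardous with probability $1/(2H)$. The ratio stops growing at order $H$.

**Randomizing the door.** Suppose `right` leads to one of $m$ doors at random. With equal probabilities, a suitable density of hazards plays the same role as before. With probabilities spread over many scales, each density of hazards exploits only one scale. This gains a factor of about $\ln m$.

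We will show that no other design does asymptotically better.

## 3 Formal limits on discounted decision-making tendencies

Consider a finite MDP with $d$ states $\mathcal S$, finite action sets, and transition function $T$. Terminal states loop forever, as in Turner et al. [2021]. Fix $\gamma\in(0,1)$, and write $H:=1/(1-\gamma)$. A reward function $r\in\mathbb R^{\mathcal S}$ has optimal value functions $V_r^*$ and $Q_r^*$. Its *orbit* is the set of vectors obtained by permuting its entries.

Fix a state $s$ and two actions which are *inequivalent*, meaning that $T(s,\texttt{left})\ne T(s,\texttt{right})$. The *successors* of an action are the states it reaches in one step with positive probability. Let

$$\Delta(r):=Q^*_r(s,\texttt{left})-Q^*_r(s,\texttt{right}).$$

We say that `left` *wins* if $\Delta(r)>0$, and that `right` wins if $\Delta(r)<0$.

**Definition 3.1** (Ratio and dissent). The action `right` *has ratio $n$* when every orbit contains at least $n$ times as many elements at which `right` wins as elements at which `left` wins. The *dissent* $q$ is the largest fraction of any orbit on which `left` wins.

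Having ratio $n$ is the relation $\geq^n_{\text{most}}$ of Turner and Tadepalli [2022, Definition 3.2], applied to the two action values. We allow real $n$. The dissent is attained, since orbit fractions are multiples of $1/d!$. Ratio $n$ implies

$$n+1\le 1/q. \tag{1}$$

A finitely supported, exchangeable random reward function is a mixture of uniform distributions on orbits. Under any such reward function, therefore,

$$\mathbb P(\texttt{left}\text{ wins})\le q. \tag{2}$$

To bound $q$ from below, we first remove the dynamics. The difficulty is that the two branches may overlap. Write $|v|$ for the sum of the entries of a nonnegative vector $v$.

**Lemma 3.2** (Overlapping futures can be cancelled). *There are nonnegative vectors $\beta,w\in\mathbb R^{\mathcal S}$ with disjoint supports such that $\beta$ is supported on successors of* `right`*, $|\beta|=1$, $|w|=H$, and for every cost vector $z\ge0$,*

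$$\beta^\top z>w^\top z\quad\Longrightarrow\quad\texttt{left}\text{ wins at }r=-z.$$

Appendix A.1 gives the proof. The lemma quickly settles the deterministic case.

**Proposition 3.3** (Deterministic actions have ratio below four horizons). *If* `right` *has one successor, then $q\ge1/(4H)$, so its ratio is at most $4H-1$. A reward function with values in $\{-1,0\}$ witnesses this bound.*

*Proof.* Let $y$ be the successor. Then $\beta$ is the indicator of $y$, and $w(y)=0$. Let the entries of $z$ be independent Bernoulli variables with mean $1/(2H)$. By Markov's inequality, $w^\top z<1$ with probability at least $1/2$. This event is independent of $z(y)$. Thus, `left` wins with probability at least $1/(4H)$. Apply (2) and (1). ∎

**Theorem 3.4** (Every discounted environment has a dissenting orbit). *Suppose* `right` *has at most $m$ successors, and let $\Lambda:=\ln(m/\gamma^2)$. If* `right` *has ratio $n$, then*

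$$n+1\;\le\;\frac1q\;\le\;\frac{\Lambda+2\ln(2\Lambda+7)+2}{\ln(1/\gamma)}.$$

*Proof outline (full proof in Appendix A.2).* Add unit costs to uniformly random states, one at a time. Then $(\beta-w)^\top z$ is a random walk, and `left` wins whenever the walk is positive. By (2), the walk is positive with probability at most $q$ at each fixed time. However, its chance of *ever* becoming positive is at least about $1-\gamma$. The Sparre Andersen identity relates these quantities, and only about $\ln m$ scales of time contribute to it. ∎

We now construct a matching environment. Let $\alpha\in(0,1)$ be the unique solution of $\prod_{i=1}^m(1-\alpha/i)=\gamma$. Since $1-t\le e^{-t}$,

$$\alpha\le\frac{\ln(1/\gamma)}{\ln(m+1)}. \tag{3}$$

Define

$$R_i:=\prod_{j=i+1}^m\Big(1-\frac\alpha j\Big),\qquad c_i:=R_i-R_{i-1}=\frac{\alpha R_i}{i}.$$

Then $R_0=\gamma$, $R_m=1$, and $\sum_{i=1}^m c_i=1-\gamma$.

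**Definition 3.5** (The many-door environment). There is a start state $s$, there are doors $y_1,\dots,y_m$, and there are $K:=\lceil m/\alpha^2\rceil$ terminal states. At $s$, `left` leads to a uniformly random terminal state, and `right` leads to $y_i$ with probability $c_i/(1-\gamma)$. At a door, the agent may stay put or move to any state other than $s$.

**Theorem 3.6** (Unequal doors produce logarithmic ratios). *If $\alpha^{1/7}\le\gamma/4$, then in the many-door environment,* `right` *has ratio $n$, where*

$$n+1=\frac{1}{\alpha\,(1+10\alpha^{1/7}/\gamma)}.$$

*Proof outline (full proof in Appendix B).* Normalize the costs to have minimum $0$ and mean $1$. Then `right` essentially wins unless $\sum_i c_iz(y_i)$ reaches $1$. The small terms of this sum concentrate around some value $1-g$, so a single large term must supply the remaining $g$. The weights are chosen so that the expected number of such terms is at most about $\alpha$, whatever the costs are. ∎

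Let $N(m,\gamma)$ be the supremum of the ratio over all finite MDPs and inequivalent action pairs in which `right` has at most $m$ successors.

**Corollary 3.7** (The best possible discounted ratio).

1. *For each $\gamma_0\in(0,1)$, as $m\to\infty$ and uniformly over $\gamma\in[\gamma_0,1)$,*
$$N(m,\gamma)=(1+o(1))\log_{1/\gamma}m.$$
2. *Over all $m\ge1$ and $\gamma\in[1/2,1)$, we have $N(m,\gamma)=\Theta\big(\ln(m+1)/(1-\gamma)\big)$, with absolute constants.*
3. *For fixed $\gamma$, the supremum of the ratio over MDPs with at most $d$ states is $(1+o(1))\log_{1/\gamma}d$.*

*Proof.* For item 1, (3) shows that $\alpha\to0$ uniformly. Also, $\Lambda=\ln m+O(1)$ and $\log_{1/\gamma}m\to\infty$ uniformly. Combine Theorems 3.4 and 3.6.

For item 2, $\ln(1/\gamma)=\Theta(1-\gamma)$, and Theorem 3.4 gives the upper bound. If $\alpha\le8^{-7}$, Theorem 3.6 gives the lower bound. Otherwise, (3) shows that $\log_{1/\gamma}(m+1)<8^7$, and it suffices that two actions leading to distinct terminal states have ratio $1$.

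For item 3, the upper bound follows from $m\le d$. When $\alpha\le1/2$, we have $\ln(1/\gamma)\le2\alpha(1+\ln m)$, so the many-door environment has $O(m\ln^2m)$ states. Take $m=\lfloor d/\ln^3d\rfloor$. ∎

**Remark.** If rewards are instead assigned to, and permuted over, state-action pairs, then the ratio between any two distinct actions is at most $4H-1$. To see this, treat the pairs as states. At the pair $(x,u)$, the agent picks a decision rule $\sigma$ and moves to $(x',\sigma(x'))$, with $x'\sim T(x,u)$. This MDP's optimal value function is $Q^*$. Add a start state whose two actions lead to $(s,\texttt{left})$ and $(s,\texttt{right})$. Its reward is irrelevant, and the proof of Proposition 3.3 applies.

## 4 Tendencies toward several actions

An agent may have several ways to avoid shutdown. Replace `right` by a set $B$ of $k$ actions, whose value is $\max_{u\in B}Q^*_r(s,u)$. Winning, ratio, and dissent are defined as before, and (1) and (2) still hold.

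**Proposition 4.1** (Bounds for $k$ alternatives). *Suppose that some policy which begins with* `left` *keeps the agent in a set $X$ of $\ell$ states from time $1$ onward. Suppose that each action in $B$ has a successor outside $X$.*

1. *For every $\gamma\in(0,1)$, the ratio of $B$ is at most $\binom{k+\ell}{k}-1$.*
2. *If the actions in $B$ are deterministic, the ratio is also less than $e(k+1)H^k$.*
3. *If $\gamma^{\ell-1}(1+\gamma)\ge1$, there are deterministic MDPs satisfying these assumptions whose ratios approach $\binom{k+\ell}{k}-1$.*

Appendix C gives the proof. When `left` enters a terminal shutdown state, $\ell=1$. The ratio is then at most the number of alternative *actions*, even if $\gamma$ is extremely close to $1$.

Item 3 permits $\ell=1+\lfloor\log_{1/\gamma}(1+\gamma)\rfloor$. Thus, the order $H^k$ in item 2 is correct for each fixed $k$. For $k=1$, the best ratio among deterministic MDPs lies between this $\ell\sim H\ln2$ and $4H-1$. At $\gamma=0.99$, it lies between 69 and 399.

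## 5 Discounting limits retargetability

### 5.1 Competent decision-makers inherit the bound

Suppose `left` and `right` are the only actions at $s$. Let $p(\cdot\mid r)$ be a decision-maker's distribution over its first action. It *prefers* the action with strictly greater probability. It is *$n$-retargetable* toward `right` if, for each orbit, there are $n$ permutations which map the `left`-preferring elements to pairwise disjoint sets of `right`-preferring elements. Each orbit then contains at least $n$ times as many elements of the second kind as of the first [Turner and Tadepalli, 2022, Definition 3.5 and Theorem 3.6].

**Corollary 5.1** (Competence bounds retargetability). *Suppose either of the following holds.*

1. *For some constant $E$ and every $r\in\mathbb R^{\mathcal S}$, the decision-maker's expected return from $s$ is within $E$ of optimal.*
2. *We have $p=p_t$, where $p_t(\texttt{left}\mid r)\to1$ whenever* `left` *wins at $r$, and $t$ exceeds a threshold depending on the MDP, $\gamma$, and the sequence.*

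*If $p$ is $n$-retargetable toward* `right`*, then $n+1\le1/q$. In particular, $n$ obeys the bound of Theorem 3.4, and that of Proposition 3.3 when* `right` *is deterministic.*

*Proof.* Fix an orbit which attains $q$. In case 1, whenever $\Delta(r)>0$ and $c>0$, we have $p(\texttt{right}\mid cr)\le E/(c\Delta(r))$. The orbit is finite, so for large $c$, $p$ prefers `left` on at least a fraction $q$ of the scaled orbit. In case 2, convergence is uniform on the finite orbit, so the same holds without scaling. Therefore, $1-q\ge nq$. ∎

Case 1 includes entropy-regularized optimal control at any fixed temperature. By contrast, an agent which always goes `right` is vacuously $n$-retargetable for every $n$. Turner and Tadepalli argue that better learning algorithms tend to be more retargetable. For a discounted choice between two actions, Corollary 5.1 shows where that trend must stop.

### 5.2 Tendencies need not appear in finite time

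Turner and Tadepalli [2022, Section 6.2] conjecture that, under mild conditions, if decision-makers $p_t$ converge pointwise to one with ratio $n$, then $p_t$ eventually has ratio $n$. Any such conditions must exclude the following instance of undiscounted value iteration.

Use the door environment, with terminal states $x_1,\dots,x_n$ behind the door. Let the parameters be the reward functions with distinct entries. After $t\ge1$ sweeps from zero,

$$V_t(x)=t\,r(x),\qquad V_t(y)=r(y)+(t-1)\max_i r(x_i).$$

The greedy choice converges pointwise. Its limit goes `left` exactly when $r(x)>\max_i r(x_i)$, and so it has ratio $n$.

Now fix $t$, and let $r$ have entries $-(t+1)^j$ for $j=1,\dots,d$. Whenever $r(y)<r(x)$, we have $V_t(y)\le r(y)<t\,r(x)$. Thus, $p_t$ goes `left` on at least half of this orbit. Its ratio is at most $1$ at every finite time.

## 6 Discussion

### 6.1 Prior work

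The closest work is Turner and Tadepalli [2022], whose definitions we use. Their Theorem D.11 and Corollary D.12 give large ratios under average reward. Our bounds are consistent with those theorems and show how far they can extend to discounted action choices. Turner et al. [2021, Proposition 6.9] obtain ratio $1$ at every discount rate, given an environmental symmetry.

Krakovna and Kramár [2023] obtain large ratios for discounted shutdown avoidance in a different model. Their rewards are nonnegative and the shutdown reward is collected only once, which itself favors survival. Tarsney [2025] and Thorstad [2026] examine what power-seeking theorems can predict. We know of no earlier upper bound of the kind proved here, which holds across all environments.

Bellec and Fritz [2024] maximize the probability of a fixed linear inequality over i.i.d. distributions. Lemma 3.2 leads to a related problem in which the coefficients are also optimized. The geometrically spaced costs in Section 5.2 and Appendix C are a device which they also use.

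Our other tools are classical. The cancellation argument is a discounted form of the filling scheme of Chacon and Ornstein [1960]. The random walk argument uses the recursion of Lindley [1952] and the Sparre Andersen identity. Truncating a weighted sum and counting its large weights goes back at least to Jamison et al. [1965].

### 6.2 Future work and limitations

The constant for deterministic MDPs, as $\gamma\to1$, remains undetermined between $\ln2$ and $4$. Our error term in Corollary 3.7 decays slowly. The many-door environment attains the optimal ratio asymptotically, but we do not show that its optimal policies are retargetable to the same degree.

The ratio is a worst case over orbits. A particular prior over reward functions may favor power-seeking much more strongly. Our bounds also do not cover rewards permuted through a feature map, or rewards which depend only on the final observation.

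### 6.3 Conclusion

We showed that a discounted optimal agent's orbit-level preference for one action over an inequivalent one is at most about $\log_{1/\gamma}m$, and that this is asymptotically attainable. Preserving more options cannot raise the ratio past this bound. To predict a stronger preference for a single action, a theory of discounted power-seeking needs assumptions about which reward functions arise.

## Broader impacts

This work clarifies what one kind of argument about AI risk can establish. It is not evidence that discounting makes agents safe, since a ratio of 69 is still a strong tendency.

## Appendix A Lower bounds on dissent

### A.1 Cancelling overlapping futures

*Proof of Lemma 3.2.* Let $P$ be the transition matrix of any fixed stationary policy. Writing $\mu^\pm$ for entrywise positive and negative parts, define row vectors

$$\mu_0:=T(s,\texttt{right})-T(s,\texttt{left}),\qquad\mu_{t+1}:=\mu_t^+-\gamma\mu_t^-P.$$

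Then $\mu_{t+1}^+\le\mu_t^+$ and $|\mu_{t+1}^-|\le\gamma|\mu_t^-|$. Hence

$$\beta_0:=\lim_t\mu_t=\lim_t\mu_t^+,\qquad w_0:=\sum_{t\ge0}\mu_t^-$$

exist, and $\beta_0\le T(s,\texttt{right})$. If $\mu_t^-(x)>0$, then $\beta_0(x)\le\mu_t^+(x)=0$. The supports of $\beta_0$ and $w_0$ are therefore disjoint.

The entries of $\mu_0$ sum to $0$, and step $t$ increases this sum by $(1-\gamma)|\mu_t^-|$. Thus, $|\beta_0|=(1-\gamma)|w_0|$. This quantity is positive because the actions are inequivalent.

For $z\ge0$, let $W:=-V^*_{-z}$ be the minimal expected discounted cost. Nonnegativity of costs and the Bellman equation give

$$z\le W\le z+\gamma PW.$$

The second inequality implies $\mu_tW\ge\mu_{t+1}W-\mu_t^-z$. Summing over $t$ and then applying the first inequality,

$$\Delta(-z)=\gamma\mu_0W\ge\gamma(\beta_0W-w_0z)\ge\gamma(\beta_0-w_0)z.$$

Dividing $\beta_0$ and $w_0$ by $|\beta_0|$ gives $\beta$ and $w$. ∎

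### A.2 Adding costs at random

We use the following identity [Feller, 1971, Section XII.7, Theorem 1].

**Sparre Andersen identity.** *Let $S_j$ be a real random walk with i.i.d. increments and $S_0=0$. Let $\tau$ be the first $j\ge1$ with $S_j>0$. For $\zeta\in(0,1)$, with $\zeta^\infty:=0$,*

$$\ln\frac1{1-\mathbb E[\zeta^\tau]}=\sum_{j\ge1}\frac{\zeta^j}{j}\,\mathbb P(S_j>0). \tag{4}$$

*Proof of Theorem 3.4.* Take $\beta,w$ from Lemma 3.2. A unit cost on one state in the support of $\beta$ makes `left` win, so $q>0$. Define

$$\nu:=\frac{\ln(1/\gamma)}q,\qquad h:=H-1=\frac\gamma{1-\gamma},\qquad\lambda:=\frac{\gamma h}\nu,\qquad\zeta:=\frac1{1+\lambda/d}.$$

Let $X_1,X_2,\dots$ be independent uniform states. Let $\xi_i:=\beta(X_i)-w(X_i)$ and $S_j:=\xi_1+\dots+\xi_j$. Because the supports are disjoint,

$$\xi_i\le1,\qquad\mathbb E[\xi_i^+]=1/d,\qquad\mathbb E[\xi_i^-]=H/d.$$

Let $z_j$ count the occurrences of each state among $X_1,\dots,X_j$. Then $z_j$ is exchangeable and $S_j=(\beta-w)^\top z_j$. Therefore,

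$$\mathbb P(S_j>0)\le\min(q,\;jm/d). \tag{5}$$

The first bound follows from Lemma 3.2 and (2). The second holds because $S_j>0$ requires a draw from the support of $\beta$.

**The walk is likely enough to become positive.** Let $J\ge0$ be independent of the walk, with $\mathbb P(J\ge j)=\zeta^j$. Set

$$M:=\max_{0\le j\le J}S_j,\qquad\rho:=\mathbb P(M>0)=\mathbb E[\zeta^\tau]<1,\qquad\omega:=\frac\rho{1-\rho}.$$

Each strict record raises the running maximum by at most $1$. By the strong Markov property and memorylessness of $J$, the probability of at least $i$ strict records during times $1,\dots,J$ is $\rho^i$. Hence $\mathbb E[M]\le\omega$.

Let $\xi$ be an increment independent of $M$. Conditioning on the first step,

$$\mathbb E[M]=\zeta\,\mathbb E[(M+\xi)^+]=\zeta\big(\mathbb E[M]+\mathbb E[\xi^+]-\mathbb E[\min(M,\xi^-)]\big).$$

Since $\mathbb E[\min(M,\xi^-)]\le\rho H/d$ and $1/\zeta-1=\lambda/d$, rearranging gives

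$$1\le\rho H+\lambda\omega. \tag{6}$$

We claim that $\omega h\ge\nu/(\nu+1)$. If $\rho\ge1-\gamma$, then $\omega h\ge1$. Otherwise, subtract $\rho$ from (6) and divide by $1-\rho>\gamma$ to obtain

$$1\le\omega h+\lambda\omega/\gamma=\omega h(1+1/\nu).$$

This proves the claim. By concavity of the logarithm,

$$\ln\frac1{1-\rho}=\ln(1+\omega)\ge\frac\nu{\nu+1}\ln\Big(1+\frac1h\Big)=\frac{q\nu^2}{\nu+1}\ge q(\nu-1). \tag{7}$$

**Few scales of time contribute.** Let $j_0:=\lfloor qd/m\rfloor+1$. By (5), the terms of (4) with $j<j_0$ sum to at most $(j_0-1)m/d\le q$. For the remaining terms,

$$\sum_{j\ge j_0}\frac{\zeta^j}j=\int_0^\zeta\frac{x^{j_0-1}}{1-x}\,dx=\int_{\lambda/d}^\infty\frac{dy}{y(1+y)^{j_0}}\le\int_{\lambda/d}^\infty\frac{dy}{y(1+j_0y)}=\ln\Big(1+\frac d{j_0\lambda}\Big).$$

The second equality substitutes $x=1/(1+y)$. Furthermore, $1-\gamma\le\ln(1/\gamma)=q\nu$ gives

$$\frac d{j_0\lambda}\le\frac m{q\lambda}=\frac{m\nu(1-\gamma)}{q\gamma^2}\le\frac{m\nu^2}{\gamma^2}.$$

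The right side of (4) is thus at most $q\big(1+\ln(1+m\nu^2/\gamma^2)\big)$. Comparing with (7),

$$\nu\le2+\ln(1+m\nu^2/\gamma^2)\le2+\Lambda+\ln(1+\nu^2). \tag{8}$$

On $[0,\infty)$, the function $\ln(1+\nu^2)-\nu/2$ is maximized at $2+\sqrt3$, where it is below $1$. So (8) implies $\nu\le2\Lambda+6$. Substituting this into (8), with $1+\nu^2\le(1+\nu)^2$, gives

$$\nu\le\Lambda+2\ln(2\Lambda+7)+2.$$

Divide by $\ln(1/\gamma)$ and apply (1). ∎

## Appendix B Analysis of the many-door environment

*Proof of Theorem 3.6.* Let $\delta:=\alpha^{1/7}\le\gamma/4$, $\varepsilon:=\delta^3$, and $D:=m+K$. Permute an arbitrary reward function uniformly at random. Condition on the entry placed at $s$, which does not affect $\Delta$. It suffices to show that $\mathbb P(\texttt{right}\text{ wins})\ge n\,\mathbb P(\texttt{left}\text{ wins})$ under each such conditioning.

Let $r_{\max}$ be the largest reward on the other $D$ states, and let $z:=r_{\max}-r$ on those states. From a door, the agent can move to a best state and stay there. Hence $V^*(y_i)=Hr_{\max}-z(y_i)$. A terminal state $x$ has value $Hr_{\max}-Hz(x)$. Writing $Z_i:=z(y_i)$,

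$$\Delta=\gamma H\Big(\sum_{i=1}^mc_iZ_i-\frac1K\sum_{x\text{ terminal}}z(x)\Big).$$

If $z=0$, neither action wins. Otherwise, rescale so that $z$ has mean $1$ over the $D$ states. The terminal costs sum to $D-\sum_iZ_i$, so `right` wins whenever

$$\sum_ic_iZ_i<1-\frac1K\sum_iZ_i. \tag{9}$$

The $Z_i$ are sampled without replacement from the $D$ costs. Let $Z$ denote a single uniform sample, so that $\mathbb E[Z]=1$.

**Counting large terms.** The $R_i$ increase. The $c_i$ decrease, since $c_{i-1}/c_i=(i-\alpha)/(i-1)>1$. For $t\ge0$, the indices with $c_it>\varepsilon$ thus form a possibly empty initial segment $1,\dots,I(t)$. Define

$$g:=\mathbb E[Z\,R_{I(Z)}]\in[\gamma,1].$$

If $c_it\ge x>0$, then $i\le\alpha R_it/x\le\alpha t/x$. If also $x>\varepsilon$, then $i\le I(t)$, and so $i\le\alpha R_{I(t)}t/x$. Counting these indices and taking expectations,

$$\sum_i\mathbb P(c_iZ\ge x)\le\frac\alpha x\quad(x>0),\qquad\sum_i\mathbb P(c_iZ\ge x)\le\frac{\alpha g}x\quad(x>\varepsilon). \tag{10}$$

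**Concentration of small terms.** Let $f_i(t):=c_it\,\mathbf 1\{c_it\le\varepsilon\}$ and $U:=\sum_if_i(Z_i)$. The $c_i$ telescope, so $\sum_if_i(t)=t(1-R_{I(t)})$. Hence $\mathbb E[U]=1-g$.

For $i\ne j$, sampling without replacement gives

$$\operatorname{Cov}(f_i(Z_i),f_j(Z_j))=-\frac{\operatorname{Cov}(f_i(Z),f_j(Z))}{D-1}.$$

Therefore,

$$
\begin{aligned}
\operatorname{Var}U&=\frac D{D-1}\sum_i\operatorname{Var}f_i(Z)-\frac1{D-1}\operatorname{Var}\sum_if_i(Z)\\
&\le2\sum_i\mathbb E[f_i(Z)^2]\le2\int_0^\varepsilon2x\cdot\frac\alpha x\,dx=4\alpha\varepsilon.
\end{aligned}
$$

The last inequality uses the first bound of (10).

**Four exceptional events.**

1. *$\sum_iZ_i>\delta K$.* By Markov's inequality, this has probability at most $m/(\delta K)\le\alpha^2/\delta\le\alpha\delta$.
2. *$U>1-g+\delta$.* By Chebyshev's inequality, this has probability at most $4\alpha\varepsilon/\delta^2=4\alpha\delta$.
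3. *At least two terms $c_iZ_i$ exceed $\varepsilon$.* Let $p_i:=\mathbb P(c_iZ>\varepsilon)$. A given pair both exceed $\varepsilon$ with probability at most $\frac D{D-1}p_ip_j\le2p_ip_j$. By (10), the total is at most $(\sum_ip_i)^2\le\alpha^2/\varepsilon^2=\alpha\delta$.
4. *Some term $c_iZ_i$ is at least $g-2\delta$.* Since $g-2\delta\ge\gamma/2>\varepsilon$, the second bound of (10) gives probability at most $\alpha g/(g-2\delta)\le\alpha(1+4\delta/\gamma)$.

If none of these events occurs, then

$$\sum_ic_iZ_i<(1-g+\delta)+(g-2\delta)=1-\delta\le1-\frac1K\sum_iZ_i,$$

and `right` wins by (9). The four probabilities sum to at most $\alpha(1+10\delta/\gamma)=1/(n+1)$. Thus, `right` wins with probability at least $n/(n+1)$, and `left` wins with probability at most $1/(n+1)$. ∎

## Appendix C Bounds for several actions

*Proof of Proposition 4.1.* Choose a successor outside $X$ for each action in $B$, and let $Y$ be the set of chosen states. Then $|Y|\le k$. Throughout, we count discounted costs from time $1$, giving that time weight $1$.

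**Item 1.** Let $p_0>0$ be the least of the chosen transition probabilities, and take $G>H/p_0$. Assign the costs $G,G^2,\dots,G^d$ to the states in uniformly random order. With probability at least $1/\binom{k+\ell}k$, every cost on $Y$ exceeds every cost on $X$. In that case,

$$H\max_Xz<p_0G\max_Xz\le p_0\min_Yz.$$

The first expression is an upper bound on the optimal cost after `left`. The last is a lower bound on the cost after each action in $B$. So `left` wins. Apply (2) and (1).

**Item 2.** Let $w$ be the expected discounted visit counts of the assumed policy. Then $|w|=H$, and $w$ vanishes on $Y$. Take independent Bernoulli costs with mean $p:=k/((k+1)H)$. If $z=1$ on $Y$ and $w^\top z<1$, then `left` wins. By independence and Markov's inequality, this has probability at least

$$p^k(1-pH)\ge\frac1{e(k+1)H^k}.$$

Apply (2) and (1).

**Item 3.** Let `left` enter a forced cycle $X=\{x_0,\dots,x_{\ell-1}\}$ at $x_0$. Let the actions in $B$ lead to distinct doors $Y=\{y_1,\dots,y_k\}$. From each door, the agent chooses among the same $K$ terminal states, where $K$ will be large. The cycle's discounted visit counts are $w_j=\gamma^j/(1-\gamma^\ell)$. They sum to $H>1$, and each is at least $1$ by assumption.

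Permute a reward function uniformly, condition on the entry at $s$, and define $z:=r_{\max}-r$ as in Appendix B. If some terminal state behind the doors has cost $0$, then $B$ costs $\min_Yz$, while `left` costs

$$\sum_jw_jz(x_j)\ge\max_Xz. \tag{11}$$

Let $C:=\binom{k+\ell}k$. We distinguish two cases, which do not depend on the remaining randomness.

*More than $k+\ell$ states have cost $0$.* Then one of them always lies behind the doors. Condition further on which entries occupy $X\cup Y$. If `left` wins for no arrangement of these entries, there is nothing to prove. Otherwise, (11) shows that the $k$ largest of these costs strictly exceed the other $\ell$. Unless the $k$ largest occupy $Y$, we then have $\min_Yz<\max_Xz$, and $B$ wins. The exception has probability $1/C$, so $B$ wins at least $C-1$ times as often as `left`.

*At most $k+\ell$ states have cost $0$.* Except with probability $(k+\ell)^2/K$, none of them lies in $X\cup Y$. Then one lies behind the doors. Also, (11) is strict, because all costs on $X$ are positive. So $B$ wins unless $\min_Yz>\max_Xz$, which has probability at most $1/C$. Altogether, $B$ wins with probability at least $1-1/C-(k+\ell)^2/K$.

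Both bounds hold uniformly over reward functions. As $K\to\infty$, the ratio approaches $C-1$. ∎
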